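# An asymptotic Birkhoff–von Neumann theorem for the balanced minimum evolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy form of the *Balanced Minimum Evolution Problem* (BMEP) encodes both the data and the phylogenies of $n$ taxa as symmetric doubly-stochastic matrices with zero diagonal. We ask when such a matrix is a mixture of phylogenies. We show that, for large $n$, it is one whenever its off-diagonal entries are at least $c/n$ for a fixed $c>3/5$, and that $3/5$ is best possible. We also show that the matrices that are not mixtures occupy only an $e^{-\Theta(n)}$ fraction of the volume. This gives an asymptotic formula for the volume of the BMEP polytope.

*Keywords:* Balanced minimum evolution; Phylogenetics; Doubly-stochastic matrices; Kraft's equality; Volume of polytopes

## 1. Introduction

Let $\Gamma=\{1,\dots,n\}$ be a set of $n\ge4$ taxa, and let $\mathbf D=(d_{ij})$ be a symmetric matrix of distances between them. A *phylogeny* of $\Gamma$ is an unrooted binary tree $T$ whose leaves are the taxa. Write $\tau_{ij}$ for the number of edges between $i$ and $j$ in $T$, and let $\mathbf P^T$ be the matrix with zero diagonal and off-diagonal entries $p_{ij}=2^{1-\tau_{ij}}$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a phylogeny of least length

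$$L(T)=\sum_{i<j}d_{ij}\,p_{ij}.$$

Unless $\mathcal P=\mathcal{NP}$, the problem cannot be approximated within $c^n$ for some $c>1$, although its metric instances can be approximated within a factor of two [11].

The criterion goes back to Pauplin [19] and to Desper and Gascuel [8]. The convex hull of the matrices $\mathbf P^T$, called the *BMEP polytope*, has been studied through its faces [9,15], its facets [5,12,13] and its relaxations [4,7]. It has 90,262 facets already for $n=6$ [7,9]. These works describe parts of its boundary or approximate it from outside. We know of no earlier result showing that it contains a large, simply described body, and of no asymptotic estimate of its volume.

Catanzaro, Frohn and Pesenti [3] placed data and phylogenies in the same space. Every $\mathbf P^T$ is doubly-stochastic by Kraft's equality. They observed that there are unique positive numbers $\pi_i$ for which the *scaled matrix* $\mathbf S$, with zero diagonal and $s_{ij}=\pi_i\pi_j2^{-d_{ij}}$ for $i\ne j$, is doubly-stochastic as well. They then proved that

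$$L(T)=\frac12\sum_{i\in\Gamma}D_{KL}(p_i\,\|\,s_i)+\frac{3n-6}{2}+\sum_{i\in\Gamma}\log_2\pi_i,\tag{1}$$

where $p_i$ and $s_i$ are the $i$th rows of $\mathbf P^T$ and $\mathbf S$, and $D_{KL}$ is the Kullback–Leibler divergence.

This raises a question in the spirit of the Birkhoff–von Neumann theorem [1]: *when is the scaled matrix itself a mixture, that is, a convex combination, of phylogenies?* One might expect this to be rare. A phylogeny puts weight on every pair of taxa, and its weights are rigidly coupled. For $n=4$, mixtures occupy only $1/16$ of the available area.

We show that the picture reverses for large $n$. Among the symmetric doubly-stochastic matrices with zero diagonal, the least lower bound on the off-diagonal entries that forces a mixture is $(3/5+o(1))/n$ (Proposition 3). A typical matrix has many entries far below this bound. Nevertheless, all but an $e^{-\Theta(n)}$ fraction of the volume consists of mixtures (Proposition 10).

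The first result also gives a randomized polynomial-time algorithm which, for arbitrary distances, attains in expectation a fraction $2/5-o(1)$ of the optimal improvement over the average phylogeny (Proposition 4). Finally, for large $n$ the scaled matrix is a mixture whenever the distances differ by at most $0.36$. It is one with high probability when the distances are independent draws from a fixed law with an exponential moment (Proposition 11). The next section collects the notation and the known results that we use.

## 2. Notation and background

Unless stated otherwise, matrices are symmetric, of order $n$, and have zero diagonal. The word *entry* means off-diagonal entry. We write $\langle\mathbf D,\mathbf Q\rangle=\sum_{i<j}d_{ij}q_{ij}$ and $x_+=\max\{x,0\}$.

The *Kraft polytope* $\mathcal K_n$ consists of the nonnegative matrices whose rows sum to one. Each $\mathbf Q\in\mathcal K_n$ with positive entries is the scaled matrix of an instance, namely $d_{ij}=-\log_2q_{ij}$. We denote the BMEP polytope by $\mathcal P_n\subseteq\mathcal K_n$ and call its points *mixtures*. Thus a mixture is the expectation of $\mathbf P^T$ for some random phylogeny $T$. By symmetry, a uniformly random phylogeny gives the matrix $\mathbf U$ with all entries $1/(n-1)$.

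A *cover* is a graph on $\Gamma$ in which every component is a single edge or an odd cycle. The vertices of $\mathcal K_n$ are obtained from covers by giving weight $1$ to the single edges and weight $1/2$ to the edges of the cycles [2, Theorem 8.2.6].

The dimension of $\mathcal K_n$ is $n(n-3)/2$. We normalize volume in this dimension so that the lattice of integer matrices with zero row sums has covolume one. Letting the row sum tend to infinity in the enumeration of McKay and McLeod [18, Theorem 1.1 and Eq. (16)] gives

$$\operatorname{vol}\mathcal K_n=(1+o(1))\,\frac{\sqrt2\;e^{\binom n2+7/6}}{(2\pi n)^{n/2}\,(n-1)^{n(n-3)/2}}.\tag{2}$$

We also need the *Pippenger–Spencer theorem* [20], in its maximum-degree form (see also [16]). For every integer $r\ge2$ and every $\gamma>0$ there is $\gamma'>0$ with the following property. If each vertex of an $r$-uniform hypergraph lies in at most $\Delta$ edges, and each pair of vertices lies in at most $\gamma'\Delta$ edges, then the edges can be partitioned into at most $(1+\gamma)\Delta$ matchings. Repeated edges are allowed, as one sees by giving each copy an extra vertex of its own.

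All our phylogenies will be assembled in the same way. A *block* is an ordered set $(i_1,\dots,i_b)$ of taxa, regarded as the rooted binary caterpillar in which $i_t$ has depth $h_{i_t}=\min\{t,b-1\}$. The weights $w_i=2^{-h_i}$ sum to one in each block.

Given a partition of $\Gamma$ into $m\ge3$ blocks, take an unrooted binary caterpillar with leaves numbered $1,\dots,m$ along its spine. The path-length $\kappa_{st}$ between its leaves $s$ and $t$ is at least $|s-t|$. An *arrangement* is a bijection $\psi$ from the blocks to the *positions* $1,\dots,m$. Identifying the root of each block $A$ with the leaf $\psi(A)$ produces a phylogeny in which

$$p_{ij}=w_iw_j\,2^{1-\kappa_{\psi(A)\psi(B)}}\qquad(i\in A,\ j\in B,\ A\ne B).\tag{3}$$

By Kraft's equality, $\sum_{s\ne t}2^{1-\kappa_{st}}=m$. Hence (3) has expectation $w_iw_j/(m-1)$ under a uniformly random arrangement.

## 3. On the entries that force a mixture

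In this section we determine, asymptotically, the least $\theta\in[0,1]$ such that every $\mathbf Q\in\mathcal K_n$ with entries at least $\theta/(n-1)$ is a mixture. We denote this number by $\theta_n$. Equivalently, $\theta_n$ is the least $\theta$ for which

$$(1-\theta)\mathcal K_n+\theta\,\mathbf U\subseteq\mathcal P_n.\tag{4}$$

**Example 1.** For $n=4$, the Kraft polytope is the triangle of probability vectors $(q_{12},q_{13},q_{14})$. The three phylogenies are the permutations of $(1/2,1/4,1/4)$. So the mixtures are the matrices with entries at least $1/4$. They fill $1/16$ of the triangle, and $\theta_4=3/4$.

Exact decompositions are difficult to write down. The next proposition allows us to work with upper bounds instead, and to ignore the edges of a cover.

**Proposition 1.** *Let $\mathbf Q\in\mathcal K_n$. Suppose that for every cover $G$ there is a mixture $\mathbf Y$ with $y_{ij}\le q_{ij}$ for all pairs $ij$ that are not edges of $G$. Then $\mathbf Q$ is a mixture.*

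**Proof.** Otherwise some real matrix $\mathbf D$ satisfies $\langle\mathbf D,\mathbf Q\rangle<\langle\mathbf D,\mathbf Y\rangle$ for all $\mathbf Y\in\mathcal P_n$. Let $G$ be the cover of a vertex that minimizes $\langle\mathbf D,\cdot\rangle$ over $\mathcal K_n$. By linear programming duality there are numbers $u_i$ such that the reduced costs

$$c_{ij}=d_{ij}-u_i-u_j\tag{5}$$

are nonnegative and vanish on the edges of $G$. The functions $\langle\mathbf C,\cdot\rangle$ and $\langle\mathbf D,\cdot\rangle$ differ by a constant on $\mathcal K_n$. The mixture supplied for $G$ satisfies $\langle\mathbf C,\mathbf Y\rangle\le\langle\mathbf C,\mathbf Q\rangle$, a contradiction. $\square$

We now place as much weight as we can on a given cover and spread the rest evenly. Completing a cheap matching at random is a familiar device for the traveling salesman problem; see, e.g., [17].

**Proposition 2.** *Let $n\ge9$ and let $G$ be a cover. There is a random partition of $\Gamma$ into $m\ge n/3$ blocks, each of them a clique of $G$, such that every non-edge $ij$ of $G$ satisfies*

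$$\mathbb E\,\frac{w_iw_j}{m-1}\le\frac{3/5+O(n^{-1/2})}{n},$$

*with an absolute implied constant.*

**Proof.** We treat the components of $G$ independently.

- A single edge becomes a block with probability $4/5$.
- A triangle becomes a block, in uniformly random order, with probability $3/5$.
- From an odd cycle of length $\ell\ge5$ we remove a uniformly random vertex. Each edge in the perfect matching of the remaining path then becomes a block, independently, with probability $\rho=4\ell/(5(\ell-1))\le1$.

All other taxa become singletons. Blocks have size at most three, so $m\ge n/3$.

In the first and third cases a taxon has weight $1/2$ with probability $4/5$, and weight $1$ otherwise. In the second case its expected weight is $\frac35\cdot\frac13+\frac25$. Thus $\mathbb Ew_i=3/5$ for every $i$.

Weights in different components are independent. Suppose that $i$ and $j$ are nonadjacent vertices of one cycle. Given the removed vertex, they become singletons independently. So both are singletons with probability

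$$(1-\rho)^2+2\rho(1-\rho)/\ell\le(1-\rho+\rho/\ell)^2,$$

and the right-hand side is the product of the two individual probabilities. Hence $\mathbb Ew_iw_j\le9/25$ for every non-edge.

Finally, $m=\sum_iw_i$ has mean $3n/5$. Also $n-m$ is a sum of at most $n$ independent variables with values in $[0,2]$, so $\mathbb E|m-3n/5|\le\sqrt n$. Since $m\ge n/3$, replacing $m$ by its mean changes $\mathbb E[w_iw_j/(m-1)]$ by $O(n^{-3/2})$. The claim follows. $\square$

**Proposition 3.** $\theta_n=3/5+O(n^{-1/2})$.

**Proof.** Arrange the blocks of Proposition 2 uniformly at random. For any cover, this gives a mixture whose entries outside the cover are at most $(3/5+O(n^{-1/2}))/n$. Proposition 1 now gives the upper bound.

For the lower bound, let $n\ge7$ and let $\mathbf M$ be a vertex of $\mathcal K_n$ whose cover contains a 5-cycle. Any three taxa of a phylogeny satisfy $\tau_{ik}\le\tau_{ij}+\tau_{jk}-2$, that is,

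$$p_{ik}\ge2p_{ij}p_{jk}.$$

Fix a phylogeny. Let $z$ be its total weight on the five chords of the cycle, and let $y$ be the third largest of its weights on the five edges. Among any three edges of a 5-cycle, two are adjacent. Hence $2y^2\le z$. No weight exceeds $1/2$, so the total weight on the five edges is at most $1+3\sqrt{z/2}$.

By concavity, the same inequality holds for every mixture. Applying it to $(1-\theta_n)\mathbf M+\theta_n\mathbf U$ gives

$$\frac52(1-\theta_n)\le1+3\sqrt{\frac{5}{2(n-1)}},$$

so $\theta_n\ge3/5-O(n^{-1/2})$. $\square$

The inclusion (4) can be read as a statement about lower bounds. For an instance $\mathbf D$, let $L^*$ be the optimal length, let $\bar L=\langle\mathbf D,\mathbf U\rangle$ be the average length of a phylogeny, and let $L_{\mathcal K}\le L^*$ be the minimum of $\langle\mathbf D,\cdot\rangle$ over $\mathcal K_n$. We measure a solution by its advantage over a random one, as in [14].

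**Proposition 4.** *Every instance satisfies*

$$\bar L-L^*\ge(1-\theta_n)(\bar L-L_{\mathcal K}),$$

*and no larger coefficient is valid, even for metric instances. Moreover, for large $n$, a randomized polynomial-time algorithm returns a phylogeny $T$ with*

$$\bar L-\mathbb E\,L(T)\ge\big(2/5-O(n^{-1/2})\big)(\bar L-L^*).$$

**Proof.** By separation, (4) holds if and only if $L^*\le(1-\theta)L_{\mathcal K}+\theta\bar L$ for every real matrix $\mathbf D$. Adding a large constant to all entries makes $\mathbf D$ metric and shifts the three lengths equally. This proves the first assertion.

The algorithm computes the cover $G$ and the reduced costs (5) by linear programming. It samples the blocks of Proposition 2 and arranges them uniformly at random. Then

$$\mathbb EL(T)-L_{\mathcal K}=\langle\mathbf C,\mathbb E\mathbf P^T\rangle\le\big(3/5+O(n^{-1/2})\big)\langle\mathbf C,\mathbf U\rangle.$$

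Since $\langle\mathbf C,\mathbf U\rangle=\bar L-L_{\mathcal K}\ge\bar L-L^*$, the second assertion follows. $\square$

## 4. On separating and grouping taxa

A typical point of $\mathcal K_n$ has entries much smaller than $1/n$, so Proposition 3 does not apply to it. In this section we prepare two tools for such points. The first keeps the pairs with very small entries far apart while leaving the arrangement nearly uniform. Its proof uses the lopsided local lemma argument of Erdős and Spencer [10].

Fix a partition of $\Gamma$ into $m\ge3$ blocks and a matrix of nonnegative integers $\lambda_{ij}$. For distinct blocks $A$ and $B$, put

$$\Lambda_{AB}=\max_{i\in A,\,j\in B}(\lambda_{ij}-h_i-h_j)_+,$$

and call $\sum_{B\ne A}\Lambda_{AB}$ the *load* of $A$.

**Proposition 5.** *If every load is at most $(m-1)/60$, then there is a random arrangement such that all taxa $i,j$ in different blocks satisfy*

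$$\mathbb E\,p_{ij}\le\frac1{m-1}\min\Big\{\tfrac65\,w_iw_j,\ \ 5\sqrt{w_iw_j}\;2^{-\lambda_{ij}/2}\Big\}.$$

**Proof.** Let $\psi$ be a uniformly random arrangement. An *elementary event* has the form $\{\psi(A)=s,\ \psi(B)=t\}$ with $A\ne B$ and $s\ne t$. Its probability is $p_0=1/(m(m-1))$. Call it *bad* if $|s-t|\le\Lambda_{AB}$.

A given block occurs in at most $2m\cdot(m-1)/60$ bad events, and the same holds for a given position. So an elementary event shares a block or a position with at most $2/(15p_0)$ bad events.

For a family $\mathcal F$ of bad events, let $N(\mathcal F)$ be the event that none of them occurs. We claim that $N(\mathcal F)$ has positive probability and that

$$\Pr[E\mid N(\mathcal F)]\le\tfrac65p_0\qquad\text{for every elementary event }E.\tag{6}$$

We use induction on $|\mathcal F|$, the empty family being trivial. Positivity follows from (6) for a family with one event fewer, because $\frac65p_0<1$.

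Let $E=\{\psi(A)=s,\psi(B)=t\}$, and let $\mathcal F'$ consist of the events of $\mathcal F$ that share no block and no position with $E$. Given distinct positions $s',t'$, choose a permutation $g$ of the positions that sends $s$ to $s'$ and $t$ to $t'$ and fixes everything outside $\{s,t,s',t'\}$. For $\psi\in E$, every block other than $A$ and $B$ either keeps its position in $g\circ\psi$ or moves into $\{s,t\}$. Hence $\psi\mapsto g\circ\psi$ injects $E\cap N(\mathcal F')$ into $\{\psi(A)=s',\psi(B)=t'\}\cap N(\mathcal F')$. Summing over $(s',t')$ gives $\Pr[E\mid N(\mathcal F')]\le p_0$.

If $\mathcal F'=\mathcal F$, this proves (6). Otherwise the induction hypothesis applies to $\mathcal F'$, and

$$\Pr[E\mid N(\mathcal F)]\le\frac{\Pr[E\mid N(\mathcal F')]}{1-\sum_{F\in\mathcal F\setminus\mathcal F'}\Pr[F\mid N(\mathcal F')]}\le\frac{p_0}{1-\frac2{15}\cdot\frac65}\le\tfrac65p_0.$$

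Now condition $\psi$ on the absence of all bad events. By (3) and (6), for $i\in A$ and $j\in B$,

$$\mathbb Ep_{ij}\le\tfrac65p_0\,w_iw_j\sum_{|s-t|>\Lambda_{AB}}2^{1-\kappa_{st}}.$$

The sum is at most $m$, which gives the first bound. It is also at most $4m2^{-\Lambda_{AB}}$, because $\kappa_{st}\ge|s-t|$. The second bound then follows from

$$w_iw_j2^{-\Lambda_{AB}}\le2^{-\max\{h_i+h_j,\,\lambda_{ij}\}}\le\sqrt{w_iw_j}\;2^{-\lambda_{ij}/2}.\qquad\square$$

The second tool groups the taxa into large blocks in which each pair appears with at most a prescribed frequency. We call a nonnegative matrix $(a_{ij})$ *$(r,\eta)$-regular* if

$$\Big|\frac1n\sum_{j\notin I}\prod_{i\in I}a_{ij}-1\Big|\le\eta\qquad\text{for all }I\subseteq\Gamma\text{ with }1\le|I|<r.\tag{7}$$

**Proposition 6.** *For every integer $r\ge2$, every $R>0$ and every $\beta\in(0,1)$ there is $\eta>0$ such that the following holds for large $n$. For each $(r,\eta)$-regular matrix $(a_{ij})$ with entries at most $R$, there is a random family of disjoint $r$-subsets of $\Gamma$ such that:*

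1. *at most $\beta n$ taxa are left uncovered, in every outcome;*
2. *each taxon is uncovered with probability at most $\beta$;*
3. *each pair $ij$ lies in a common set with probability at most $(1+\beta)(r-1)a_{ij}/n$.*

**Proof.** Put $\gamma=\beta^2/10$, and choose $\eta\in(0,1)$ with $(1-\eta)^r\ge1-\gamma$ and $(1+\eta)^r\le1+\gamma$. For an $r$-set $H$, let $a(H)$ be the product of $a_{ij}$ over the pairs in $H$. Summing over one taxon at a time and using (7) gives

$$\Big|\frac{(r-1)!}{n^{r-1}}\sum_{H\ni i}a(H)-1\Big|\le\gamma,\qquad\sum_{H\ni i,j}a(H)\le(1+\gamma)\,a_{ij}\,\frac{n^{r-2}}{(r-2)!}.$$

Form a hypergraph with $\lfloor n\,a(H)\rfloor$ copies of each $H$, and let $\Delta=n^r/(r-1)!$. For large $n$, all degrees lie between $(1-2\gamma)\Delta$ and $(1+\gamma)\Delta$. The pair $ij$ lies in at most $(1+\gamma)(r-1)a_{ij}\Delta/n=O(\Delta/n)$ edges.

By the Pippenger–Spencer theorem, the edges split into $\lfloor(1+3\gamma)\Delta\rfloor$ matchings, some possibly empty. Choose one of them uniformly at random. Each taxon is uncovered with probability at most $5\gamma$, and $ij$ lies in a chosen set with probability at most $(r-1)a_{ij}/n$.

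By Markov's inequality, more than $\beta n$ taxa are uncovered with probability at most $\beta/2$. Conditioning on the complementary event multiplies probabilities by at most $1+\beta$, and gives all three properties. $\square$

## 5. On matrices with random-like entries

We now combine two mixtures. One follows the profile of a given matrix closely but overshoots it slightly. The other places a constant share of its weight on a cover, where Proposition 1 ignores it. That saving pays for the overshoot.

Fix a positive random variable $\xi$ such that

$$\mathbb E\xi=1\qquad\text{and}\qquad\mathbb E\xi^{-t}<\infty\ \text{ for some }t>0.\tag{8}$$

The constants chosen below depend only on the law of $\xi$. Put $\zeta=1/600$. For $\delta\in(0,1]$ and $x>0$, define

$$\lambda(x)=\lceil2\log_2(\delta/x)\rceil_+,\qquad\omega(x)=2^{-\lambda(x)/2},\qquad\nu(x)=\min\{3/4,\ 16\,\omega(x)\}.$$

Then $\omega(x)\le\min\{1,x/\delta\}$ and $\omega(x)\le\frac43\nu(x)$.

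By (8), $\lambda(\xi)$ has a finite exponential moment, and it decreases to zero as $\delta\to0$. We may therefore fix $\delta$ so that $\mathbb E\lambda(\xi)^4\le\zeta/4$. Since $\lambda$ takes integer values, this implies

$$\mathbb E(\lambda(\xi)-k)_+\le\frac{\zeta}{4(k+1)^3}\qquad(k=0,1,2,\dots).\tag{9}$$

Next, put

$$\varepsilon=\frac{\delta}{40},\qquad r=\Big\lceil\frac{800}{\varepsilon}\Big\rceil,\qquad\beta=\frac{\zeta}{4r^3},\qquad\varphi(x)=\Big(1-\frac\varepsilon{20}\Big)x-\frac{11}{10}\varepsilon\,\nu(x).$$

The bound $\nu(x)\le16x/\delta$ shows that $\varphi\ge0$. The bound $\nu\le3/4$ shows that $\mathbb E\varphi(\xi)\ge1-\frac78\varepsilon$. Choose $R$ so large that

$$\mu=\mathbb E\min\{\varphi(\xi),R\}\ge1-\tfrac9{10}\varepsilon,$$

and let $a(x)=\min\{\varphi(x),R\}/\mu$. This function is bounded and $\mathbb Ea(\xi)=1$. Let $\eta$ be given by Proposition 6 for $r$, $R/\mu$ and $\beta$.

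We call a matrix $\mathbf X$ with positive entries *typical* for $\xi$ if $(a(x_{ij}))$ is $(r,\eta)$-regular and

$$\sum_{j\ne i}(\lambda(x_{ij})-k)_+\le\frac{\zeta n}{(k+1)^3}\qquad\text{for all }i\in\Gamma\text{ and }k=0,\dots,2r.\tag{10}$$

**Proposition 7.** *Let $\xi$ satisfy (8), let $n$ be large, and let $\mathbf X$ be typical for $\xi$. Then every $\mathbf Q\in\mathcal K_n$ with $nq_{ij}\ge(1-\varepsilon/20)x_{ij}$ for all $i\ne j$ is a mixture.*

**Proof.** Write $a_{ij},\lambda_{ij},\omega_{ij},\nu_{ij}$ for the values of these functions at $x_{ij}$. Fix a cover $G$.

*Step 1: small blocks.* Sample the blocks of Proposition 2. By (10) with $k=0$, every load is at most $3\zeta n\le(m-1)/60$. Arrange the blocks by Proposition 5, and let $\mathbf Z$ be the resulting mixture.

The ends of a non-edge $ij$ of $G$ always lie in different blocks. The two bounds of Proposition 5 give $nz_{ij}\le\frac65(\frac35+o(1))$ and $nz_{ij}\le5n\,\omega_{ij}/(n/3-1)$. Hence, for large $n$,

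$$nz_{ij}\le\nu_{ij}\qquad\text{for all non-edges }ij\text{ of }G.\tag{11}$$

*Step 2: large blocks and their loads.* Sample the family of Proposition 6. Order each of its sets independently and uniformly, and turn the uncovered taxa into singletons. There are $m\ge n/r$ blocks.

Fix the family, a block $A$ and the order of $A$. Each depth occurs at most twice in $A$. A taxon in another block of size $r$ takes each depth $h\in\{1,\dots,r-1\}$ with probability at most $2/r$. Bound the maximum defining $\Lambda_{AB}$ by a sum. By (10), the expected contribution of the blocks of size $r$ to the load of $A$ is at most

$$\sum_{i\in A}\frac2r\sum_{h=1}^{r-1}\frac{\zeta n}{(h_i+h+1)^3}\le\frac{4\zeta n}{r}\sum_{k\ge1}\frac{k}{(k+1)^3}\le\frac{4\zeta n}{r}.$$

Since $\lambda_{ij}\le2r+(\lambda_{ij}-2r)_+$, the singletons contribute at most

$$r\Big(2r\beta n+\frac{\zeta n}{(2r+1)^3}\Big)\le\frac{\zeta n}{r}.$$

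The variables $\Lambda_{AB}$, for $B\ne A$, are independent, and each ranges over an interval of length at most $r$. By Hoeffding's inequality, the load of $A$ exceeds $6\zeta n/r$ with probability at most $\exp(-2\zeta^2n/r^4)$.

So, for each fixed family, with probability $1-o(1)$ all loads are at most $n/(100r)\le(m-1)/60$. We condition the orders on this event. Doing so multiplies the expectation of any nonnegative variable by at most $1+o(1)$, uniformly over the families. We then arrange the blocks by Proposition 5 and call the resulting mixture $\mathbf Y$.

*Step 3: the entries of $\mathbf Y$.* We compute before the conditioning of Step 2. If $i$ and $j$ share a block, then $p_{ij}$ depends only on the order of that block. Its mean is at most $1/(r-1)$ by symmetry and Kraft's equality. By Proposition 6, this case contributes at most $(1+\beta)a_{ij}/n$.

A taxon in a block of size $r$ satisfies $\mathbb E\sqrt{w_i}\le\frac1r\sum_{h\ge1}2^{-h/2}\le3/r$. Distinct blocks are ordered independently, and one of $i,j$ is uncovered with probability at most $2\beta$. Therefore

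$$\mathbb E\big[\sqrt{w_iw_j}\;\mathbf 1\{i,j\text{ lie in different blocks}\}\big]\le\frac9{r^2}+2\beta\le\frac{10}{r^2}.$$

Combining this with the second bound of Proposition 5, and allowing for the conditioning, we obtain

$$ny_{ij}\le(1+o(1))\Big((1+\beta)a_{ij}+\frac{50}{r}\omega_{ij}\Big)\le(1+2\beta)a_{ij}+\frac{80}{r}\nu_{ij}.\tag{12}$$

*Step 4: conclusion.* Our constants satisfy $80/r\le\varepsilon/10$ and $(1-\varepsilon)(1+2\beta)\le1-\frac9{10}\varepsilon\le\mu$. By (11) and (12), every non-edge $ij$ of $G$ satisfies

$$n\big((1-\varepsilon)y_{ij}+\varepsilon z_{ij}\big)\le\mu\,a_{ij}+\tfrac{11}{10}\varepsilon\,\nu_{ij}\le\Big(1-\frac{\varepsilon}{20}\Big)x_{ij}\le nq_{ij}.$$

The matrix $(1-\varepsilon)\mathbf Y+\varepsilon\mathbf Z$ is a mixture and $G$ was arbitrary, so Proposition 1 applies. $\square$

Each condition in the definition of a typical matrix involves fewer than $r$ rows. For $I\subseteq\Gamma$ and $\ell\notin I$, let $\mathbf X[I,\ell]$ be the rectangular array $(x_{ij})$ with $i\in I$ and $j\notin I\cup\{\ell\}$.

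**Proposition 8.** *Let $\xi$ satisfy (8), and let $\mathbf X$ be a random matrix with positive entries. Suppose that, uniformly for $1\le|I|<r$ and $\ell\notin I$, the law of $\mathbf X[I,\ell]$ is at most $n^{O(1)}$ times the law of an array of independent copies of $\xi$. Then $\mathbf X$ is typical for $\xi$ with probability $1-e^{-\Omega(n)}$.*

**Proof.** Omitting one column $\ell$ changes the average in (7) by $O(1/n)$. For independent entries, the remaining terms are independent and bounded, with mean one. By Hoeffding's inequality, their sum divided by $n$ lies within $\eta/2$ of one with probability $1-e^{-\Omega(n)}$.

The sum in (10) is at most the total of two sums, each omitting a different column. For independent entries, each of these has mean at most a quarter of the required bound, by (9). Its terms have a finite exponential moment. So, by Chernoff's bound, it exceeds half of the required bound with probability $e^{-\Omega(n)}$.

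There are polynomially many conditions, and passing to the law of $\mathbf X$ costs a polynomial factor for each. $\square$

## 6. On the volume of the BMEP polytope

To apply these results to a uniformly random point of $\mathcal K_n$, we compare a few of its rows with independent exponential variables. The comparison adapts to symmetric matrices an argument of Chatterjee, Diaconis and Sly [6, Lemmas 3.1 and 3.3].

**Proposition 9.** *Let $\mathbf Q$ be uniform on $\mathcal K_n$, let $|I|=s$ be fixed, and let $\ell\notin I$. The law of $n\mathbf Q[I,\ell]$ is at most $O(n^{s/2})$ times the law of an array of independent exponential variables of mean one.*

**Proof.** For $k\ge3$, consider a matrix of order $k$ whose entries above the diagonal are independent exponential variables of mean one. Its density is constant on each polytope $\mathcal K_k(b)$ of nonnegative matrices with row-sum vector $b$. The row sums of integer matrices form a sublattice of index two in $\mathbb Z^k$. Hence $b$ has density

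$$f_k(b)=\tfrac12\,e^{-\frac12\sum_ib_i}\operatorname{vol}\mathcal K_k(b).$$

Here and below we use the versions of densities obtained by integrating over fibers.

The function $f_k$ is symmetric, and it is log-concave by the Brunn–Minkowski inequality. So it is maximized at a constant vector. Now

$$f_k(t\mathbf 1)=\tfrac12e^{-kt/2}\,t^{k(k-3)/2}\operatorname{vol}\mathcal K_k$$

is largest at $t=k-3$. By (2), it equals $\Theta((2\pi k)^{-k/2})$ whenever $t=k+O(1)$.

Let $\mathbf X$ be the exponential matrix of order $n$. Condition on $\mathbf X[I,\ell]$ and on the entries with both indices in $I$. The row sums indexed by $I$ are then translates of the independent variables $x_{i\ell}$, whose joint density is at most one. Given these too, the other row sums are a translate of a vector with density $f_{n-s}$. Thus the conditional density of the row-sum vector, given $\mathbf X[I,\ell]$, is everywhere at most $\max f_{n-s}$.

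The matrix $n\mathbf Q$ is distributed as $\mathbf X$ conditioned on having row sums $n\mathbf 1$. By Bayes' formula, the ratio of the two laws in the statement is at most

$$\frac{\max f_{n-s}}{f_n(n\mathbf 1)}=O\bigg(\frac{(2\pi n)^{n/2}}{(2\pi(n-s))^{(n-s)/2}}\bigg)=O(n^{s/2}).\qquad\square$$

**Proposition 10.** *There is a constant $c>0$ such that, for large $n$,*

$$2^{-n}\le1-\frac{\operatorname{vol}\mathcal P_n}{\operatorname{vol}\mathcal K_n}\le e^{-cn}.$$

*In particular,*

$$\operatorname{vol}\mathcal P_n=(1+o(1))\,\frac{\sqrt2\;e^{\binom n2+7/6}}{(2\pi n)^{n/2}\,(n-1)^{n(n-3)/2}}.$$

**Proof.** An exponential variable $\xi$ of mean one satisfies (8) with $t=1/2$. Let $\mathbf Q$ be uniform on $\mathcal K_n$. By Propositions 8 and 9, $n\mathbf Q$ is typical for $\xi$ with probability $1-e^{-\Omega(n)}$. In that case $\mathbf Q$ is a mixture by Proposition 7.

Conversely, $\tau_{ij}\le n-1$, so every mixture has entries at least $2^{2-n}$. These are the caterpillar inequalities of [12]. The points of $\mathcal K_n$ that satisfy them form a translate of $(1-(n-1)2^{2-n})\mathcal K_n$, which misses at least a fraction $2^{-n}$ of the volume. The last assertion follows from (2). $\square$

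We finish by returning to the scaled matrices of [3].

**Proposition 11.** *Let $\mathbf S$ be the scaled matrix of $\mathbf D$.*

1. *Fix $c$ with $1\le c<\sqrt{5/3}$. If $n$ is large and any two entries of $\mathbf D$ differ by at most $\log_2c$, then $\mathbf S$ is a mixture.*
2. *Suppose that the $d_{ij}$, $i<j$, are independent copies of a fixed positive variable $d$ with $\mathbb E2^{td}<\infty$ for some $t>0$. Then $\mathbf S$ is a mixture with probability $1-e^{-\Omega(n)}$.*

**Proof.** 1. Write $s_{ij}=v_iv_jx_{ij}$ with $v_i>0$ and $x_{ij}\in[1,c]$, and let $V=\sum_iv_i$. The row sums give $v_i\ge1/(cV)$. Consequently $v_i\le1/\sum_{j\ne i}v_j\le cV/(n-1)$. Summing all rows gives

$$n\ge V^2-\sum_iv_i^2\ge V^2\Big(1-\frac{c}{n-1}\Big).$$

Hence $s_{ij}\ge1/(cV)^2\ge(c^{-2}-o(1))/n$. Since $c^{-2}>3/5$, Proposition 3 applies.

2. The variable $\xi=2^{-d}/\mathbb E2^{-d}$ is bounded and satisfies (8). Put $x_{ij}=2^{-d_{ij}}/\mathbb E2^{-d}$, and write $s_{ij}=v_iv_jx_{ij}/n$ with $v_i>0$. By Propositions 7 and 8, it suffices to show that $\min_iv_i^2\ge1-\varepsilon/20$ with probability $1-e^{-\Omega(n)}$.

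Let $\rho=\frac12\mathbb E\min\{\xi,\xi'\}>0$, where $\xi'$ is an independent copy of $\xi$, and fix $\gamma\in(0,\rho/2)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ all row sums $b_i$ of $\mathbf X/n$ lie within $\gamma$ of one, and $\frac1n\sum_j\min\{x_{ij},x_{kj}\}\ge\rho$ for all $i\ne k$.

Choose distinct $i$ and $k$ with $v_i$ largest and $v_k$ smallest. Rows $i$ and $k$ of $\mathbf S$ give

$$1=v_iv_kb_i+\frac{v_i}{n}\sum_jx_{ij}(v_j-v_k),\qquad1=v_iv_kb_k-\frac{v_k}{n}\sum_jx_{kj}(v_i-v_j).$$

Subtracting, we obtain $\rho\,v_k(v_i-v_k)\le2\gamma\,v_iv_k$. The second equation also gives $v_iv_k\ge1/(1+\gamma)$. Therefore $v_k^2\ge(1-2\gamma/\rho)/(1+\gamma)$, which is at least $1-\varepsilon/20$ when $\gamma$ is small enough. $\square$

Whenever $\mathbf S$ is a mixture, minimizing the right-hand side of (1) over all of $\mathcal P_n$, rather than over its vertices, makes the divergence term vanish. For such instances no valid linear inequality can strengthen this particular convex relaxation.

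The results above are asymptotic, and we have not optimized the constants in Sections 4–6. The exact exponential rate in Proposition 10 remains open. In particular, we do not know whether the caterpillar inequalities account for most of the missing volume.
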